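# Admissibility of Linear Estimators under Gaussian Noise and $L^p$ Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a vector $x$ is estimated from $Y=x+Z$, with $Z$ standard normal and loss $\|\cdot\|_p^p$. For $p=2$, Cohen's theorem states that $\mathsf AY$ is admissible exactly when $\mathsf A$ is symmetric, its eigenvalues lie in $[0,1]$, and at most two of them equal one. This work shows that Cohen's rule is valid in all dimensions if and only if $p$ is an even integer. For each $d\ge3$, we give a single linear estimator on $\mathbb R^{2d-1}$ with $d$ unit eigenvalues that is inadmissible for $p=2,4,6,\dots$ and admissible for every other $p\ge1$, including absolute error. The remaining parts of Cohen's theorem are shown to hold for all $p\ge 1$.

## I. Introduction

Let an unknown vector $x\in\mathbb R^n$ be observed as
$$Y=x+Z,\qquad Z\sim\mathcal N(0,\mathsf I).$$
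For $p\ge1$, the risk of a measurable estimator $f$ is
$$R(x,f)=\mathbb E\,\|x-f(Y)\|_p^p .$$
The estimator is *admissible* if no estimator has risk at most $R(x,f)$ for all $x$ and smaller risk for some $x$. We call a matrix $\mathsf A$ admissible if $y\mapsto\mathsf Ay$ is, and we write $R(x,\mathsf A)$ for its risk.

Barnes, Dytso, Liu and Poor [1] studied the priors for which $\mathsf Ay$ is the Bayes estimator under this loss. Their main theorem, for $p\le 2$, ends by calling $\mathsf Ay$ inadmissible when $\mathsf A$ has an eigenvalue of at least one. The word is used there to mean that no proper prior produces the estimator. We ask the decision-theoretic question: *which matrices are admissible under $L^p$ loss?*

A Gaussian prior, even one that is flat in some directions, has symmetric posteriors and hence the same linear Bayes estimator for every $p$. One might therefore expect an answer that is independent of $p$. Instead, the answer depends on whether $p$ is an even integer.

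### A. Past Work

For $p=2$, Stein [5] showed that $\mathsf I$ is inadmissible when $n\ge3$. Put
$$\mathcal E=\ker(\mathsf I-\mathsf A),\qquad d(\mathsf A)=\dim\mathcal E .$$
Cohen [6] proved that, for $p=2$, a matrix is admissible if and only if
$$\mathsf A=\mathsf A^T,\qquad 0\preceq\mathsf A\preceq\mathsf I, \tag{1}$$
and $d(\mathsf A)\le2$. We call this *Cohen's rule*. Brown [7] explained the number two through the recurrence of diffusions.

For $\mathsf A=\mathsf I$, Brown [8] extended Stein's result to a wide class of losses, and in [9] he gave a heuristic theory for general losses. The critical dimension is known to change when the loss has weights that depend on the parameter [10]. The loss used here is convex and translation invariant, and it treats all coordinates alike. We know of no earlier counterpart of Cohen's theorem for $p\ne2$.

On the Bayesian side, [4] gives conditions for linearity when $p$ is even. The papers [1], [2] show that linearity forces a Gaussian prior for $p\le2$ but not for $p>2$, and [3] studies stability. Our construction starts from an observation in [2, Sec. II-E]: for $p=1$, complex zeros of the error function give *signed* solutions of the linearity equation. We use such solutions as small corrections to a positive prior. Even exponents are also the exceptions in Rudin's equimeasurability theorem [15], for the same underlying reason that $|t|^p$ is then a polynomial.

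### B. Contributions and Outline

Section II collects two tests for admissibility and two lemmas on the convolution kernel of [1]. Section III states and proves Theorem 5. Sections III-A and III-B show that, for every $p$, condition (1) is necessary, and that it is sufficient when $d(\mathsf A)\le2$. Section III-C completes Cohen's rule for even $p$, and for all $p$ when the shrinkage is mild. Sections III-D and III-E show that otherwise there is no dimension-free bound on $d(\mathsf A)$.

### C. Notation

We write $\phi_0$ and $\phi$ for the standard normal densities on $\mathbb R$ and $\mathbb R^n$, $|\cdot|$ for the Euclidean norm, $e_i$ for the standard basis vectors, and $\mathrm j=\sqrt{-1}$. The diagonal part of $\mathsf A$ is $\operatorname{diag}(\mathsf A)$. We set
$$\psi(u)=\operatorname{sign}(u)|u|^{p-1},\qquad L_t(u)=|u-t|^p-|u|^p .$$
Positive constants $c,C$ may change from line to line. They never depend on the index $N$ of a sequence.

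## II. Preliminaries

### A. Excess Bayes Risk

Let $\pi$ be a nonnegative measure whose mass on unit balls is bounded. Define
$$\begin{aligned}
m(y)&=\int\phi(y-x)\,d\pi(x),\\
s_i(y)&=\int\psi\big(x_i-(\mathsf Ay)_i\big)\phi(y-x)\,d\pi(x),\\
\delta_i(y)&=\sup_{t\in\mathbb R}\int -L_t\big(x_i-(\mathsf Ay)_i\big)\phi(y-x)\,d\pi(x)\ \ge 0,
\end{aligned}$$
and let $\Delta(\pi)=\sum_i\int\delta_i(y)\,dy$. The equations $s_i\equiv0$ are the linearity condition of [1]. If $\int R(x,\mathsf A)\,d\pi<\infty$, then optimizing separately for each $y$ and $i$ gives
$$\Delta(\pi)=\sup_f\int\big(R(x,\mathsf A)-R(x,f)\big)\,d\pi(x). \tag{2}$$
By monotone convergence, the supremum may be restricted to $f$ for which $f(y)-\mathsf Ay$ is bounded. Translating $\pi$ by a vector in $\mathcal E$ does not change $\Delta(\pi)$.

When (1) holds, let $\pi_0$ be the product of Lebesgue measure on $\mathcal E$ and the possibly degenerate law $\mathcal N(0,(\mathsf I-\mathsf A)^{-1}\mathsf A)$ on $\mathcal E^\perp$. Its marginal is $m_0(y)\propto e^{-y^T(\mathsf I-\mathsf A)y/2}$, and its posterior is the law of $\mathsf Ay+W$ with $W\sim\mathcal N(0,\mathsf A)$. Thus, for $d\pi=\mu\,d\pi_0$,
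$$\begin{aligned}
s_i(y)&=m_0(y)\,\mathbb E[\psi(W_i)\mu(\mathsf Ay+W)],\\
\delta_i(y)&=m_0(y)\sup_t\mathbb E[-L_t(W_i)\mu(\mathsf Ay+W)].
\end{aligned} \tag{3}$$
We denote the first expression by $s_i[\mu]$ and also use it for complex $\mu$ of at most exponential growth.

### B. Two Tests for Admissibility

The following lemmas are versions of Stein's necessary condition [11] and Blyth's sufficient condition [12]. We include proofs that cover $p=1$ and singular $\mathsf A$.

**Lemma 1.** *If $\mathsf A$ is admissible, then for every $\lambda>0$ there is a nonzero, finitely supported $\pi$ with $\Delta(\pi)\le\lambda\,m(0)$.*

*Proof.* Suppose this fails for some $\lambda$, and put $b(x)=R(x,\mathsf A)-\lambda\phi(x)$. For a finite set $S$, the vectors in $\mathbb R^S$ that majorize the risk of some estimator form a convex, upward closed set. If $b|_S$ were outside this set, a separating hyperplane would give a nonzero $\pi\ge0$ on $S$ with $\Delta(\pi)\le\lambda m(0)$, by (2). Hence some estimator has risk at most $b$ on $S$.

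Take a dense sequence $x^{(1)}=0,x^{(2)},\dots$ and estimators $f_N$ with risk at most $b$ at its first $N$ points. The $f_N$ are bounded in $L^1(\phi)$. By Komlós's theorem [14], every $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere. Call the limit $f$. Convexity and Fatou's lemma give $R(x^{(l)},f)\le b(x^{(l)})$ for all $l$. Since $R(\cdot,f)$ is lower semicontinuous and $b$ is continuous, $R(\cdot,f)\le b<R(\cdot,\mathsf A)$ everywhere, a contradiction. ∎

**Lemma 2.** *Assume (1). Suppose that $d\pi_N=\mu_N\,d\pi_0$ are finite nonnegative measures with $\int R(x,\mathsf A)\,d\pi_N<\infty$. If $\Delta(\pi_N)\to0$ and $\liminf_N\mu_N(x)>0$ for every $x$, then $\mathsf A$ is admissible.*

*Proof.* Let $f(y)=\mathsf Ay+g(y)$ satisfy $R(\cdot,f)\le R(\cdot,\mathsf A)$, and put $\bar f(y)=\mathsf Ay+g(y)/2$. Then
$$0\le J(x):=\tfrac12R(x,\mathsf A)+\tfrac12R(x,f)-R(x,\bar f)\le R(x,\mathsf A)-R(x,\bar f).$$
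By (2), $\int J\,d\pi_N\to0$. Fatou's lemma gives $J=0$ almost everywhere under $\pi_0$. Therefore, for each $i$ and almost every $y$,
$$\mathbb E\Big[\tfrac12|W_i|^p+\tfrac12|W_i-g_i(y)|^p-|W_i-g_i(y)/2|^p\Big]=0 .$$
The integrand is nonnegative, and it is positive when $W_i$ lies strictly between $0$ and $g_i(y)$. So $g_i=0$ almost everywhere whenever $\mathsf A_{ii}>0$. If $\mathsf A_{ii}=0$, then row $i$ of $\mathsf A$ vanishes, and $R(0,f)\le R(0,\mathsf A)$ forces these remaining $g_i$ to vanish too. ∎

### C. The Kernel and Its Zeros

Let $K=\psi\phi_0$, and define the odd entire function
$$V(\zeta)=\int\psi(t)\phi_0(t-\zeta)\,dt=e^{-\zeta^2/2}\int e^{\zeta t}K(t)\,dt .$$
The next two lemmas are the source of the difference between even and other exponents.

**Lemma 3.** *There are nonnegative, nonzero Lipschitz functions $\varphi,\gamma$ on $\mathbb R$ such that*
$$-\gamma'*\phi_0=\varphi*K \tag{4}$$
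*and $\varphi,\gamma,|\gamma'|\le C(1+|t|)^p\phi_0(t)$. If $p$ is an even integer, they can be chosen with compact support.*

*Proof.* For general $p$, take $\varphi=\phi_0$ and $\gamma(t)=\int_t^\infty K$.

For even $p$, $V(\zeta)=\int(\zeta+t)^{p-1}\phi_0(t)\,dt$ is a Hermite polynomial with imaginary argument. Thus $V(\zeta)=\zeta Q(\zeta)$, where $Q(\zeta)=\prod_l(\zeta^2+\omega_l^2)$ and the $\omega_l$ are the positive zeros of $He_{p-1}$. Comparing Laplace transforms gives $K=-Q(\partial)\phi_0'$.

Let $b_l(t)=\cos(\omega_lt)1_{\{|t|\le\pi/(2\omega_l)\}}$. Then $(\partial^2+\omega_l^2)b_l$ is a sum of two positive point masses. Let $\varphi$ be the convolution of all the $b_l$ with a smooth nonnegative bump function. Then $\gamma=Q(\partial)\varphi$ is nonnegative, nonzero and compactly supported, and (4) holds. ∎

**Lemma 4.** *Suppose that $p$ is not an even integer, and fix $\kappa\in(0,1)$. For all large $N$, the function $V$ has zeros $\zeta_{N+1},\dots,\zeta_{2N}$ such that*
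$$|\zeta_k|\le6\sqrt N,\qquad|\zeta_k-\zeta_l|\ge\frac{|k-l|}{\sqrt N},\qquad |V(\kappa\zeta_k+z)|\ge\tfrac12\ \text{ for }|z|\le\tfrac1N .$$

*Proof.* We use the classical method for locating zeros of confluent hypergeometric functions. With $t^{p-1}$ denoting the boundary value of the principal branch from the upper half-plane,
$$\psi(t)=t^{p-1}-(1-e^{\mathrm j\pi p})|t|^{p-1}1_{\{t<0\}}\qquad(t\ne0).$$
For $\operatorname{Im}\zeta>0$, shifting the contour in the first term gives
$$V(\zeta)=\int(\zeta+t)^{p-1}\phi_0(t)\,dt-(1-e^{\mathrm j\pi p})\,\phi_0(\zeta)\int_0^\infty t^{p-1}e^{-\zeta t-t^2/2}\,dt .$$
Let $\zeta\to\infty$ in the sector $|\arg\zeta-\pi/4|<\pi/8$. The first integral is $(1+o(1))\zeta^{p-1}$ by dominated convergence. The second is $(1+o(1))\Gamma(p)\zeta^{-p}$, because $|e^{-t^2/2}-1|\le t^2/2$. Since $e^{\mathrm j\pi p}\ne1$, we can write, with $v=\zeta^2/2$,
$$V(\zeta)=(1+o(1))\,\zeta^{p-1}\big(1-e^{-h(v)}\big),\qquad h(v)=v+(p-\tfrac12)\log v+c_p+o(1), \tag{5}$$
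where $c_p\in\mathbb C$ and $h$ is analytic for large $v$ with $|\arg v-\pi/2|<\pi/4$.

Put $v_k^0=2\pi\mathrm jk-(p-\frac12)\log(2\pi\mathrm jk)-c_p$. As $k\to\infty$, we have $h(v_k^0+z)-2\pi\mathrm jk=z+o(1)$ uniformly for $|z|\le1$. Rouché's theorem gives $v_k=v_k^0+o(1)$ with $h(v_k)=2\pi\mathrm jk$. Then $\zeta_k=\sqrt{2v_k}$ is a zero of $V$.

Since $|\zeta_k|^2\sim4\pi k$, the first bound holds. Since $\operatorname{Im}(v_{k+1}-v_k)\to2\pi$, we have $|v_k-v_l|\ge6|k-l|$. The second bound then follows from $|\zeta_k-\zeta_l|=2|v_k-v_l|/|\zeta_k+\zeta_l|$. Finally, at $\zeta=\kappa\zeta_k+z$ we have $v=\kappa^2v_k+o(1)$, so
$$\operatorname{Re}h(v)=(1-\kappa^2)(p-\tfrac12)\log k+O(1)\to\infty .$$
The third bound now follows from (5). ∎

## III. Main Result

For $0<\varepsilon\le1/4$, let
$$\mathsf B_\varepsilon=\mathsf I_2-ww^T,\qquad w=\big(\sqrt{1-2\varepsilon},\ \sqrt\varepsilon\big)^T .$$
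The eigenvalues of $\mathsf B_\varepsilon$ are $1$ and $\varepsilon$.

**Theorem 5.** *Let $p\ge1$ and $\mathsf A\in\mathbb R^{n\times n}$.*

*(a) If $\mathsf A$ is admissible, then (1) holds.*

*(b) If (1) holds and $d(\mathsf A)\le2$, then $\mathsf A$ is admissible.*

*(c) Suppose that (1) holds and $d(\mathsf A)\ge3$. If $p$ is an even integer, or if $\mathsf A+\operatorname{diag}(\mathsf A)\succ\mathsf I$, then $\mathsf A$ is inadmissible.*

*(d) Let $d\ge3$ and $0<\varepsilon\le\exp(-10^4d^2)$. The matrix*
$$\mathsf A=[1]\oplus\underbrace{\mathsf B_\varepsilon\oplus\dots\oplus\mathsf B_\varepsilon}_{d-1} \tag{6}$$
*has $d(\mathsf A)=d$. It is admissible if and only if $p$ is not an even integer.*

*In particular, Cohen's rule holds in all dimensions if and only if $p$ is an even integer.*

The matrix (6) does not depend on $p$. Its diagonalization contains $\mathsf I_d$ as a block and so, by (c), is inadmissible for every $p$. Hence, unless $p$ is even, the spectrum of a symmetric matrix does not determine whether it is admissible.

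For exponents that are not even, the theorem classifies all matrices with $n\le3$ and all $\mathsf A\succ\frac12\mathsf I$, and it shows that Cohen's rule fails for $n=5$. It does not give a full classification for these exponents, and we do not know whether the rule holds for $n=4$. The bound on $\varepsilon$ has not been optimized.

We prove the four parts in order.

### A. Admissible Matrices Satisfy (1)

The first step is to recenter the priors of Lemma 1 at the mode of their marginals.

**Proposition 6.** *If $\mathsf A$ is admissible, there are finite measures $\pi_N$, with marginals $m_N$, such that $\Delta(\pi_N)\to0$ and*
$$c\,e^{-|y|^2}\le m_N(y)\le1\quad\text{for all }y. \tag{7}$$
*Every unit ball has $\pi_N$-mass at most $C$.*

*Proof.* Apply Lemma 1 with $\lambda=1/N$, and rescale $\pi$ so that $\max m=m(y^*)=1$. Then $\Delta(\pi)\le1/N$, and $m\le1$ bounds the mass of unit balls. The function $\Lambda(y)=\log m(y)+|y|^2/2$ is convex and $\nabla\Lambda(y^*)=y^*$. Hence
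$$m(y)\ge e^{-|y-y^*|^2/2}. \tag{8}$$
The bound on unit balls gives $\int\|x-y\|_p^p\,\phi(y-x)\,d\pi\le C$. Comparing the estimate $\mathsf Ay$ with the estimate $y$ therefore yields
$$\sum_i\delta_i(y)\ge2^{1-p}\|y-\mathsf Ay\|_p^p\,m(y)-C .$$
Integrating over $|y-y^*|\le1$ and using (8), we find $|(\mathsf I-\mathsf A)y^*|\le C$. So $y^*$ lies within bounded distance of $\mathcal E$. After translating $\pi$ along $\mathcal E$ we have $|y^*|\le C$, and (8) gives (7). ∎

To prove (a), pass to a vague limit $\pi$ of a subsequence of the $\pi_N$. By the bound on unit balls, $\int g(x)\phi(y-x)\,d\pi_N$ converges to the corresponding integral under $\pi$ for every continuous $g$ of polynomial growth. Thus $\pi$ satisfies (7), and Fatou's lemma gives $\Delta(\pi)=0$. By continuity in $y$, with $U=x_i-(\mathsf Ay)_i$,
$$\int L_t(U)\phi(y-x)\,d\pi\ge0\qquad\text{for all }y,t,i .$$
Dividing by $t$ and letting $t\downarrow0$ gives $\int\psi_-(U)\phi(y-x)\,d\pi\le0$. Here $\psi_-=\psi$, except that $\psi_-(0)=-1$ when $p=1$.

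Put $\lambda=\inf_{u>0}e^uu^{1-p}>0$ and $C_0=\max\{1,\log(1/\lambda)\}$. Checking the ranges $u\le0$, $0<u\le C_0$ and $u>C_0$ shows that
$$(u-C_0)e^{-u}\le\lambda\psi_-(u)\qquad\text{for all }u .$$
Consequently $\int(U-C_0)e^{-U}\phi(y-x)\,d\pi\le0$. As a function of $x$, the weight $e^{-U}\phi(y-x)$ is proportional to $\phi(y-e_i-x)$. Let $\Lambda=\log m+|\cdot|^2/2$ now refer to the limit $\pi$. Since $\nabla\Lambda$ is the posterior mean,
$$\partial_i\Lambda(y-e_i)\le(\mathsf Ay)_i+C_0 .$$
The same argument with $-U$ gives $\partial_i\Lambda(y+e_i)\ge(\mathsf Ay)_i-C_0$. Hence $\nabla\Lambda(y)-\mathsf Ay$ is bounded.

As $t\to\infty$, the convex functions $t^{-2}\Lambda(ty)$ tend to zero at the origin, and their gradients converge uniformly to $\mathsf Ay$. So $\mathsf Ay$ is the gradient of a convex function, which means $\mathsf A=\mathsf A^T\succeq0$. Finally, $m\le1$ gives $\Lambda(y)\le|y|^2/2$, and therefore $\mathsf A\preceq\mathsf I$. ∎

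### B. Admissibility When $d(\mathsf A)\le2$

Assume (1), and let $\mathsf P$ be the orthogonal projection onto $\mathcal E$. As in [13], we use priors $d\pi=h(\mathsf Px)^2d\pi_0$, with $h$ Lipschitz and compactly supported on $\mathcal E$. The integrated risk of $\mathsf A$ is finite because $R(x,\mathsf A)\le C(1+|(\mathsf I-\mathsf A)x|^p)$. We claim that
$$\Delta(\pi)\le C\int_{\mathcal E}|\nabla h|^2 . \tag{9}$$

If $\mathsf A_{ii}=0$, then $\delta_i=0$. Otherwise, for each $t\ne0$ there are $\sigma\in(0,1]$ and a function $\tilde L\le L_t$ such that
$$\mathbb E\tilde L(W_i)\ge\sigma\,\mathbb E|\tilde L(W_i)|,\qquad|\tilde L(u)|\le C\sigma(1+|u|^p), \tag{10}$$
with $C$ independent of $t$. To see this, choose $T$ so that $\mathbb E\min\{L_t(W_i),1\}\ge\frac12$ for $|t|>T$, which is possible by dominated convergence. For such $t$, take $\tilde L=\min\{L_t,1\}$ and let $\sigma$ be a small constant. For $|t|\le T$, we have $\mathbb EL_t(W_i)\ge ct^2$ and $|L_t(u)|\le C|t|(1+|u|^p)$. Here take $\tilde L=L_t$ and let $\sigma$ be a small multiple of $|t|$.

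Write $h_0=h(\mathsf Py)$ and $h(\mathsf Py+\mathsf PW)=h_0+D$. Since $|(h_0+D)^2-h_0^2|\le\sigma h_0^2+2D^2/\sigma$, (10) gives
$$\mathbb E\big[-L_t(W_i)(h_0+D)^2\big]\le\frac2\sigma\,\mathbb E\big[D^2|\tilde L(W_i)|\big]\le C\,\mathbb E\big[D^2(1+|W|^p)\big].$$
For fixed $W$, the integral of $D^2$ over $\mathsf Py\in\mathcal E$ is at most $|W|^2\int|\nabla h|^2$. The function $m_0$ is constant along $\mathcal E$ and integrable on $\mathcal E^\perp$. Thus (3) yields (9).

For $d(\mathsf A)\in\{1,2\}$, the functions $h_N(\theta)=\min\{1,(2-\log|\theta|/\log N)_+\}$ tend to one pointwise and satisfy $\int|\nabla h_N|^2\to0$. For $d(\mathsf A)=0$, use $\pi_0$ itself, which has $\Delta(\pi_0)=0$. Lemma 2 now proves (b). ∎

### C. Inadmissibility for Even $p$ or Mild Shrinkage

Assume the hypotheses of (c), and suppose that $\mathsf A$ is admissible. If $\mathsf A_{ii}=0$, then row and column $i$ vanish, and deleting them preserves both admissibility and $d(\mathsf A)$. So we may assume that $a_i=\sqrt{\mathsf A_{ii}}>0$ for all $i$. We will show that $\Delta$ controls the Dirichlet energy of a local average of $m$.

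Take $\varphi,\gamma$ from Lemma 3, with compact support if $p$ is even. Put $q(y)=e^{y^T(\mathsf I-\mathsf A)y/2}$ and
$$\chi_0(y)=q(y)\prod_l\gamma(a_ly_l),\qquad\chi_i(y)=a_i^{2-p}q(y)\,\varphi(a_iy_i)\prod_{l\ne i}\gamma(a_ly_l).$$
Under either hypothesis of (c),
$$0\le\chi_i(y)\le Ce^{-c|y|^2},\qquad i=0,\dots,n. \tag{11}$$
For $\pi=\pi_N$ from Proposition 6, define
$$\rho(\theta)=\int q(y)m(y)\prod_l\gamma\big(a_l(y_l-\theta_l)\big)\,dy,\qquad\theta\in\mathbb R^n .$$
The integrand and its $\theta$-derivatives have Gaussian decay, locally uniformly in $\theta$, so we may differentiate under the integral.

Fix $x$ and all coordinates of $y$ other than $y_i$, and define $b$ by $x_i-(\mathsf Ay)_i=a_i^2(b-y_i)$. As a function of $y_i$, the product $q(y)\phi(y-x)$ is proportional to $\phi_0(a_i(b-y_i))$. By (4),
$$\frac{\partial}{\partial\theta_i}\int\phi_0\big(a_i(b-y_i)\big)\gamma\big(a_i(y_i-\theta_i)\big)dy_i=a_i\int K\big(a_i(b-y_i)\big)\varphi\big(a_i(y_i-\theta_i)\big)dy_i .$$
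Also $\psi(a_i(b-y_i))=a_i^{1-p}\psi(x_i-(\mathsf Ay)_i)$, and $q$ is invariant under translation along $\mathcal E$. Integrating over the other variables gives, for $\theta\in\mathcal E$,
$$\rho(\theta)=\int\chi_0(y)m(y+\theta)\,dy,\qquad\partial_i\rho(\theta)=\int\chi_i(y)s_i(y+\theta)\,dy. \tag{12}$$

Fix $\theta\in\mathcal E$. Let $\nu$ be the density of $(x-\theta)_i-(\mathsf Ay)_i$ under the measure $\chi_i(y)\phi(y+\theta-x)\,dy\,d\pi(x)$. By (11), the weight in this measure is at most $Ce^{-c|y|^2-c|x-\theta|^2}$. Row $i$ of $\mathsf A$ is nonzero and $\pi$ has bounded mass on unit balls. It follows that $\nu(u)\le Ce^{-cu^2}$, uniformly in $N$ and $\theta$.

The function $G(t)=\int L_t(u)\nu(u)\,du$ satisfies $G(0)=0$ and $G'(0)=-p\,\partial_i\rho(\theta)$. Its weak second derivative is $p(p-1)\int|u-t|^{p-2}\nu(u)\,du$ for $p>1$, and $2\nu(t)$ for $p=1$. So a single constant $C_1$ bounds both $|G'(0)|$ and $G''$ on $[-1,1]$. Taking $t=-G'(0)/C_1$, we obtain
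$$\frac{p^2}{2C_1}\big(\partial_i\rho(\theta)\big)^2\le-G(t)\le\int\chi_i(y)\delta_i(y+\theta)\,dy .$$
Summing over $i$, integrating over $\theta\in\mathcal E$ and using (11) gives
$$\int_{\mathcal E}|\nabla\rho|^2\le C\Delta(\pi_N)\to0 .$$

By (12), $\rho$ is bounded and integrable on $\mathcal E$. Since $d=\dim\mathcal E\ge3$, the Sobolev inequality $\|\rho\|_{L^{2d/(d-2)}(\mathcal E)}\le C\|\nabla\rho\|_{L^2(\mathcal E)}$ applies, and its left side tends to zero. But (7) and (12) give $\rho\ge c$ on the unit ball of $\mathcal E$. This contradiction proves (c), and also the "only if" half of (d). ∎

### D. Priors with Very Small Excess Risk When $p$ Is Not Even

By (9), cutting off one flat direction at scale $r$ produces a prior with mass $O(r)$ and excess risk $O(1/r)$. For $\mathsf B_\varepsilon$, the complex zeros of $V$ allow $1/r$ to be replaced by a much higher power.

**Proposition 7.** *Suppose that $p$ is not an even integer. Let $M\ge2$, $0<\varepsilon\le\exp(-1400M^2)$ and $\mathsf A=\mathsf B_\varepsilon$. Put $r=e^{676MN}$. For large $N$ there are nonnegative measures $d\pi_N=\mu_N\,d\pi_0$, with $\int R(x,\mathsf A)\,d\pi_N<\infty$, such that*
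$$\mu_N\to\tfrac23\ \text{pointwise},\qquad\pi_N(\mathbb R^2)\le Cr,\qquad\Delta(\pi_N)\le Cr^{2-M}.$$

*Proof.* We have $\mathsf A_{11}=2\varepsilon$, $\mathsf A_{22}=1-\varepsilon$ and $\mathsf A^{-1}=\mathsf I+ww^T/\varepsilon$. Use the coordinates
$$\eta=w^Tx/\sqrt\varepsilon,\qquad\theta=(\mathsf A^{-1}x)_2=x_2+\eta .$$
Then $d\pi_0\propto\phi_0(\eta)\,d\eta\,d\theta$ and $m_0(y)\propto\phi_0(w^Ty)$. Set
$$\beta=\sqrt{\frac2{1-2\varepsilon}}\le2,\qquad\alpha=\beta\sqrt\varepsilon,\qquad\kappa=\frac{\beta\varepsilon}{\sqrt{1-\varepsilon}}\in(0,1).$$

*Step 1: Exponential densities.* For $\xi\in\mathbb C^2$ and $\mu(x)=\exp(\xi^T\mathsf A^{-1}x-\frac12\xi^T\mathsf A^{-1}\xi)$, formula (3) gives
$$s_i[\mu](y)=m_0(y)\,e^{\xi^Ty}\,\mathsf A_{ii}^{(p-1)/2}\,V\big(\xi_i/\sqrt{\mathsf A_{ii}}\big).$$
For real $\xi$ this is a shift of the mean of $W$, and both sides are entire in $\xi$.

Choose $\xi=\mathrm j\tau e_2+\alpha\zeta w$ and multiply $\mu$ by $e^{-\tau^2}$. The resulting function is
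$$F_{\tau,\zeta}(x)=\exp\Big(\mathrm j\tau(\theta-\beta\zeta)+\beta\zeta\eta-\tfrac{1-\varepsilon}2\beta^2\zeta^2\Big).$$
With $\tau'=\tau/\sqrt{1-\varepsilon}$, it satisfies
$$s_i[F_{\tau,\zeta}](y)=\mathsf A_{ii}^{(p-1)/2}m_0(y)\,e^{-\tau^2+\mathrm j\tau y_2+\alpha\zeta w^Ty}\times\begin{cases}V(\zeta),&i=1,\\ V(\mathrm j\tau'+\kappa\zeta),&i=2.\end{cases} \tag{13}$$
Every zero $\zeta$ of $V$ therefore solves the first equation exactly. We combine these solutions so that the second equation almost holds.

*Step 2: Interpolation.* Take the zeros $\zeta_k$, $N<k\le2N$, from Lemma 4, and let
$$\lambda_k=\prod_{l\ne k}\frac{\zeta_l}{\zeta_l-\zeta_k}.$$
Lagrange's formula gives $\sum_k\lambda_kP(\zeta_k)=P(0)$ for every polynomial $P$ of degree less than $N$. By Lemma 4,
$$\sum_k|\lambda_k|\le\sum_{i=1}^N\frac{(6N)^{N-1}}{(i-1)!\,(N-i)!}=\frac{(12N)^{N-1}}{(N-1)!}\le(12e)^N. \tag{14}$$
Put $D_N(t)=1-\sum_k\lambda_ke^{\alpha\zeta_kt}$. Apply Lagrange's formula to the Taylor polynomial of $\zeta\mapsto e^{\alpha\zeta t}$ of degree $N-1$. Since $6\alpha\le1$ and $u^N/N!\le e^u$ for $u\ge0$,
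$$|D_N(t)|\le(12e)^N\frac{(6\alpha\sqrt N|t|)^N}{N!}e^{6\alpha\sqrt N|t|}\le(72e\alpha)^Ne^{2\sqrt N|t|}.$$
The bound on $\varepsilon$ then yields
$$\int|D_N|\,\phi_0\le2(72e^3\alpha)^N\le2(e^8\sqrt\varepsilon)^N\le2e^{-676M^2N}=2r^{-M}. \tag{15}$$

*Step 3: Localization in $\theta$.* Let
$$H(t)=\int_{-1}^1(1-|u|)^2e^{\mathrm jut}\,du=\frac{4(t-\sin t)}{t^3}.$$
Then $H(0)=2/3$, and $H$ lies between two positive multiples of $(1+t^2)^{-1}$. If $g$ is analytic on the disc $|u|\le2$, then
$$\Big|\int_{-1}^1(1-|u|)^2g(u)e^{\mathrm jut}\,du\Big|\le C\,H(t)\max_{|u|\le2}|g(u)|. \tag{16}$$
Indeed, by Cauchy's estimates, the second derivative of $(1-|u|)_+^2g(u)$ is a measure of total variation at most $C\max|g|$.

With $\tau=u/r$ inside the integral, define
$$\tilde\mu=\int_{-1}^1(1-|u|)^2\Big[F_{\tau,0}-\sum_k\lambda_k\frac{V(\mathrm j\tau')}{V(\mathrm j\tau'+\kappa\zeta_k)}F_{\tau,\zeta_k}\Big]du .$$
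By (13), $s_1[\tilde\mu]=0$ and
$$s_2[\tilde\mu](y)=\mathsf A_{22}^{(p-1)/2}m_0(y)\,D_N(w^Ty)\int_{-1}^1(1-|u|)^2e^{-\tau^2}V(\mathrm j\tau')e^{\mathrm juy_2/r}\,du .$$
By (16), the last integral is at most $CH(y_2/r)$ in modulus. Integrating in the coordinates $(w^Ty,y_2)$ and using (15),
$$\int|s_2[\tilde\mu]|\,dy\le Cr^{1-M}. \tag{17}$$

*Step 4: Positivity.* The term $F_{\tau,0}$ contributes $H(\theta/r)$ to $\tilde\mu$. To bound the other terms, let $u$ be complex with $|u|\le2$, and let $N$ be large. Then $|V(\mathrm j\tau')|\le C/r$ because $V(0)=0$. Lemma 4 gives $|V(\mathrm j\tau'+\kappa\zeta_k)|\ge\frac12$ and $\beta|\zeta_k|\le12\sqrt N$. From (14) and (16) we obtain
$$|\tilde\mu(x)-H(\theta/r)|\le r^{-1}e^{76N+12\sqrt N|\eta|}H(\theta/r). \tag{18}$$

Put $\eta_0=52M\sqrt N$ and
$$\mu_N=1_{\{|\eta|\le\eta_0\}}\operatorname{Re}\tilde\mu .$$
For $|\eta|\le\eta_0$, the factor multiplying $H(\theta/r)$ in (18) is at most $e^{(76-52M)N}\le e^{-N}$. Hence
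$$0\le\mu_N\le2H(\theta/r),\qquad\mu_N\to\tfrac23\ \text{pointwise}. \tag{19}$$
This gives the bound on the mass and the finiteness of the integrated risk.

For $|\eta|>\eta_0$ we have $12\sqrt N|\eta|\le\eta^2/8$, so (18) gives $|\tilde\mu|\le2e^{\eta^2/8}H(\theta/r)$. The estimation error is
$$U=x-\mathsf A(x+Z)=\sqrt\varepsilon\,\eta\,w-\mathsf AZ, \tag{20}$$
so $\mathbb E|\psi(U_i)|\le C(1+|\eta|)^p$ for fixed $x$. Discarding the region $|\eta|>\eta_0$ therefore changes $s_i$, in $L^1(dy)$, by at most
$$Cr\int_{|\eta|>\eta_0}(1+|\eta|)^pe^{-3\eta^2/8}\,d\eta\le Cre^{-\eta_0^2/4}=Cr^{1-M}.$$
Together with (17), this shows that
$$\int|s_i[\mu_N]|\,dy\le Cr^{1-M},\qquad i=1,2. \tag{21}$$

*Step 5: Excess risk.* For $|t|\le N$ we use the convexity bound $-L_t(u)\le pt\psi(u)$. For $|t|>N$ we use $-L_t(u)\le|u|^p1_{\{|u|>N/2\}}$. When $\eta$ is standard normal and independent of $Z$, the vector (20) has law $\mathcal N(0,\mathsf A)$, whose coordinates have variance at most one. Thus (19) and (21) give
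$$\int\delta_i\,dy\le pN\int|s_i[\mu_N]|\,dy+Cr\,\mathbb E\big[|W_i|^p1_{\{|W_i|>N/2\}}\big]\le CNr^{1-M}+Cre^{-N^2/9}.$$
Since $\log r$ is linear in $N$, the right side is at most $Cr^{2-M}$. ∎

### E. Arbitrarily Many Unit Eigenvalues

It remains to prove that (6) is admissible when $p$ is not an even integer. For a block-diagonal matrix and a product prior, each $\delta_i$ is the corresponding function for its own block, multiplied by the marginals of the other blocks. Writing $|\pi|$ for total mass, we get
$$\Delta(\pi'\otimes\pi'')=\Delta(\pi')\,|\pi''|+|\pi'|\,\Delta(\pi''). \tag{22}$$

Take $M=2d+1$, so that $1400M^2\le10^4d^2$. On each of the $d-1$ blocks $\mathsf B_\varepsilon$, use the prior of Proposition 7. On the block $[1]$, use the density $(1-|x_1|/r^d)_+^2$. Its mass is at most $2r^d$, and by (9) its excess risk is at most $Cr^{-d}$. By (22), the product prior satisfies
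$$\Delta\le C\,r^{-d}\,r^{d-1}+C\,r^d\,r^{d-2}\,r^{2-M}\le\frac Cr\to0 .$$
Its density with respect to $\pi_0$ tends pointwise to $(2/3)^{d-1}$, and its integrated risk is finite. By Lemma 2, the matrix (6) is admissible. This completes the proof of Theorem 5. ∎

## References

[1] L. P. Barnes, A. Dytso, J. Liu, and H. V. Poor, "Multivariate priors and the linearity of optimal Bayesian estimators under Gaussian noise," in *Proc. IEEE Int. Symp. Inf. Theory*, 2024, arXiv:2401.16701.

[2] L. P. Barnes, A. Dytso, J. Liu, and H. V. Poor, "$L^1$ estimation: On the optimality of linear estimators," *IEEE Trans. Inf. Theory*, vol. 70, pp. 8026–8039, 2024.

[3] L. P. Barnes and A. Dytso, "Functional uniqueness and stability of Gaussian priors in optimal $L^1$ estimation," arXiv:2511.16864.

[4] E. Akyol, K. Viswanatha, and K. Rose, "On conditions for linearity of optimal estimation," *IEEE Trans. Inf. Theory*, vol. 58, pp. 3497–3508, 2012.

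[5] C. Stein, "Inadmissibility of the usual estimator for the mean of a multivariate normal distribution," in *Proc. Third Berkeley Symp. Math. Statist. Probab.*, vol. 1, pp. 197–206, 1956.

[6] A. Cohen, "All admissible linear estimates of the mean vector," *Ann. Math. Statist.*, vol. 37, pp. 458–463, 1966.

[7] L. D. Brown, "Admissible estimators, recurrent diffusions, and insoluble boundary value problems," *Ann. Math. Statist.*, vol. 42, pp. 855–903, 1971.

[8] L. D. Brown, "On the admissibility of invariant estimators of one or more location parameters," *Ann. Math. Statist.*, vol. 37, pp. 1087–1136, 1966.

[9] L. D. Brown, "A heuristic method for determining admissibility of estimators—with applications," *Ann. Statist.*, vol. 7, pp. 960–994, 1979.

[10] L. D. Brown, "Examples of Berger's phenomenon in the estimation of independent normal means," *Ann. Statist.*, vol. 8, pp. 572–585, 1980.

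[11] C. Stein, "A necessary and sufficient condition for admissibility," *Ann. Math. Statist.*, vol. 26, pp. 518–522, 1955.

[12] C. R. Blyth, "On minimax statistical decision procedures and their admissibility," *Ann. Math. Statist.*, vol. 22, pp. 22–42, 1951.

[13] L. D. Brown and J. T. Hwang, "A unified admissibility proof," in *Statistical Decision Theory and Related Topics III*, vol. 1, Academic Press, 1982, pp. 205–230.

[14] J. Komlós, "A generalization of a problem of Steinhaus," *Acta Math. Acad. Sci. Hungar.*, vol. 18, pp. 217–229, 1967.

[15] W. Rudin, "$L^p$-isometries and equimeasurability," *Indiana Univ. Math. J.*, vol. 25, pp. 215–228, 1976.
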